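\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}


\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\abs#1{\lvert#1\rvert}
\def\Abs#1{\bigl\lvert#1\bigr\rvert}
\def\avg#1{\langle#1\rangle}
\let\eps=\varepsilon
\def\E{\operatorname{\mathbb{E}}}
\def\Var{\operatorname{Var}}
\def\Diam{\operatorname{diam}}
\def\Log{\operatorname{Log}}
\def\Conv{\operatorname{\overline{conv}}}
\def\Complexes{{\mathbb{C}}}
\def\Disk{{\mathbb{D}}}

\begin{document}

\title{On Hoeffding's bound for holomorphic functions\\ of many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Z_1,\ldots,Z_n$ be independent and compactly supported in complex
domains, with supports of M\"obius diameter at most $\rho\in(0,1)$.
Let $f$ be holomorphic on the product of the domains. Suppose that moving
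the $k$-th argument within its support changes $f$ by at most $d_k$,
wherever in their domains the other arguments lie. We prove that if every
$d_k\le 2\arccos\rho$, then $\E e^{f(Z)}\ne0$ and
$\abs{\log\E e^{f(Z)}-\E f(Z)}\le\sum_k\log\sec(d_k/2)$, for all~$n$.
For finite supports in disks, at any fixed distance below this threshold, a
Markov chain approximates $\E e^{f(Z)}$ with small relative error from
polynomially many values of~$f$. The threshold is exact: above it, the
expectation can vanish and is \#P-hard to approximate.
\end{abstract}

\section{Introduction}\label{intro}

The method of bounded differences rests on the following estimate, whose
case $n=1$ is due to Hoeffding.

\begin{lemma}[{\cite{Hoeffding,McDiarmid}}]\label{real}
Let $X=(X_1,\ldots,X_n)$ have independent components. Let $f$ be a real
measurable function that changes by at most $d_k$ when its $k$-th argument
is changed. Then
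\[
   0\le \log\E e^{f(X)}-\E f(X)\le \tfrac18\sum_{k=1}^n d_k^2 .
\]
\end{lemma}

Write $\Diam W$ for the diameter of the support of a complex random
variable~$W$. Isaev and McKay~\cite{IM1} proved that
$\abs{\E e^{W-\E W}-1}\le e^{d^2/8}-1$ if $\Diam W\le d$. They extended
this to martingales in~\cite{IM2}, so the same bound holds for $W=f(X)$
with $f$ complex and $d^2=\sum_k d_k^2$. Their motivation was asymptotic
enumeration, where $\E e^{f(X)}$ is an oscillatory integral in many
dimensions and is needed with a small \emph{relative} error. However, once
$\sum_k d_k^2\ge 8\log 2$, the bound does not exclude $\E e^{f(X)}=0$. This
is a real obstacle: Barvinok~\cite[Sec.~4.1]{Barvinok1} found complex
functions with all $d_k=O(n^{-1/2})$ for which the expectation vanishes.

We will show that Lemma~\ref{real} survives in the complex case, with its
logarithm, provided that the differences remain bounded in a complex
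neighbourhood of the support. We will also determine exactly how large the
neighbourhood has to be.

Let $\Disk$ be the open unit disk. If $U\subseteq\Complexes^N$ is open and
$K\subset U$, the \emph{M\"obius diameter} of $K$ in $U$ is
\[
  \rho(K,U)=\sup\,\biggl\{
    \biggl|\frac{\psi(a)-\psi(b)}{1-\overline{\psi(a)}\,\psi(b)}\biggr|
    \;:\; a,b\in K,\ \ \psi:U\to\Disk\text{ holomorphic}\biggr\}.
\]
It lies in $[0,1]$ and decreases as $U$ grows. For $U=\Disk$, the
Schwarz--Pick lemma shows that only $\psi(z)=z$ need be considered.
If $U$ is the open ball of radius $R>1$ in some complex norm and $K$ lies
in the closed unit ball, then
\begin{equation}\label{ball}
   \rho(K,U)\le \frac{2R}{1+R^2},
\end{equation}
since we may take $\psi(0)=0$, and then $\abs\psi\le 1/R$ on~$K$.

Throughout, $Z=(Z_1,\ldots,Z_n)$ has independent components, and $Z_k$ has
compact support $K_k$ in an open set $D_k\subseteq\Complexes^{N_k}$. Put
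$\rho_k=\rho(K_k,D_k)$ and $D=D_1\times\cdots\times D_n$. Let $z^{k,a}$
denote $z$ with its $k$-th component replaced by~$a$. For holomorphic
$f:D\to\Complexes$, define
\begin{gather*}
  \varDelta_k f=\bigl\{f(z^{k,a})-f(z^{k,b}) : z\in D,\ a,b\in K_k\bigr\},\\
  d_k=\sup\,\{\abs w: w\in\varDelta_k f\},\qquad
  \theta_k=\sup\,\{\abs{\Im w}: w\in\varDelta_k f\}.
\end{gather*}
Call $f$ \emph{admissible} if
\begin{equation}\label{adm}
   \theta_k<\pi \quad\text{and}\quad \theta_k\le 2\arccos\rho_k
   \qquad\text{for all }k.
\end{equation}
The admissible functions form a convex set containing~$0$. Finally, for
$0\le\theta<\pi$, put
\[
   H(\theta)=\tfrac14\int_0^1(1-s)\sec^2(s\theta/2)\,ds .
\]
Thus $H$ is increasing, $H(0)=\frac18$, and
$\theta^2H(\theta)=\log\sec(\theta/2)$. Here is our main theorem.

\begin{thm}\label{main}
If $f$ is admissible, then $\E e^{f(Z)}\ne0$. Moreover, the following hold,
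where $\log\E e^{f(Z)}$ is defined by continuity along $sf$, $0\le s\le1$.
\begin{itemize}
\item[(a)] $\displaystyle
  \Abs{\log\E e^{f(Z)}-\E f(Z)}\le\sum_{k=1}^n H(\theta_k)\,d_k^2$.
\item[(b)] $\displaystyle
  \Abs{\E e^{f(Z)-\E f(Z)}}\ge\prod_{k=1}^n\cos(\theta_k/2)$.
\item[(c)] For every holomorphic $g:D\to\Complexes$, the number
\[
   \avg g_f=\frac{\E\, g(Z)e^{f(Z)}}{\E e^{f(Z)}}
\]
lies in $\Conv g(D)$, the closed convex hull of the values of~$g$.
\end{itemize}
\end{thm}

If all $d_k<\pi$, the bound in (a) is at most $\sum_k\log\sec(d_k/2)$.
Purely imaginary linear functions of symmetric two-point variables give
equality in (a) and~(b). Lemma~\ref{real} for finitely supported variables
is the case where $D_k$ is a union of small disjoint disks and $f$ is real
and locally constant.

Part (c) says that the complex weight $e^f$ averages holomorphic functions
as a probability measure would, although $\abs{\E e^f}$ may be
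exponentially smaller than $\E\abs{e^f}$. Integrating it along the segment
between two admissible functions $f,\tilde f$ gives
\begin{equation}\label{stable}
  \Abs{\log\E e^{f(Z)}-\log\E e^{\tilde f(Z)}}\le\sup_D\,\abs{f-\tilde f}.
\end{equation}
So an error in the exponent, such as the tail of a Taylor series, is not
magnified by cancellation. Another consequence is a complete expansion in
terms of the cumulants $\kappa_j$ of $f(Z)$, from a bound on first
derivatives alone.

\begin{cor}\label{simplecor}
Let $Z_1,\ldots,Z_n$ be independent complex random variables with
$\abs{Z_k}\le1$. Let $f$ be holomorphic on the polydisk $(2\Disk)^n$, with
$\abs{\partial f/\partial z_k}\le\alpha\le\frac12$ there for all~$k$. Then,
for every $m\ge1$,
\[
  \biggl|\,\log\E e^{f(Z)}-\sum_{j=1}^m\frac{\kappa_j}{j!}\biggr|
   \le n\,(1.6\,\alpha)^{m+1}.
\]
\end{cor}

Estimating $\E e^{f(Z)}$ by sampling $Z$ can take exponentially many
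samples; this is known as the sign problem. It can be avoided if there is
some slack in~\eqref{adm}. In the next theorem, an \emph{operation} is an
evaluation of $f$ at a point of $D$, an exact arithmetic operation,
comparison or exponential, or the generation of a uniform random number.

\begin{thm}\label{algo}
Fix $0<\rho<1$ and $0\le\theta<2\arccos\rho$. Suppose that $D_k=\Disk$,
$\rho_k\le\rho$, $\theta_k\le\theta$ and $\abs{K_k}\le q$ for all~$k$.
There is a randomised algorithm which, given the distributions of the
$Z_k$, a number $B\ge 2+\sum_k d_k$ and $\eps\in(0,1)$, finds
$\log\E e^{f(Z)}$ to within $\eps$ with probability at least~$\frac34$.
The expected number of operations is
$O\bigl(qnB^2\eps^{-2}\log(B/\eps)\bigr)$, where the constant depends only
on $\rho$ and~$\theta$.
\end{thm}

For a single variable the expectation cannot vanish until $\theta_1$
reaches~$\pi$. When the number of variables is unrestricted, the threshold
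is exactly $2\arccos\rho$, both for vanishing and for computation.

\begin{thm}\label{sharp}
Fix $0<\rho<1$ and $\theta>2\arccos\rho$. Let $D_k=\Disk$ and let $Z_k$ be
uniform on $\{-t,t\}$, where $0<t<1$ and $2t/(1+t^2)=\rho$, so that
$\rho_k=\rho$. There is a finite list of polynomials for which the
following holds. Let $\mathcal F$ consist of the functions, in any number
of variables, that are sums of copies of the listed polynomials and have
$d_k\le\theta$ for all~$k$. Then
\begin{itemize}
\item[(a)] $\E e^{f(Z)}=0$ for some $f\in\mathcal F$;
\item[(b)] given $f\in\mathcal F$ with $\E e^{f(Z)}\ne0$, it is \#P-hard
under Turing reductions to approximate $\E e^{f(Z)}$ with relative error at
most~$\frac12$.
\end{itemize}
\end{thm}

The closest earlier results are as follows. The second-order estimate
in~\cite[Thm.~2.9]{IM2} has a relative error containing the factor
$\exp(\frac12\Var\Im f)$. Isaev~\cite{Isaev} removed that factor and
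obtained cumulant expansions of all orders. He assumed a bound on
exponentially weighted sums of the sizes of the averaged mixed differences
of every order. We need no absolute summability of that kind; a comparison
is made in Section~\ref{ss:cum}. Barvinok~\cite{Barvinok1,Barvinok2} proved
non-vanishing, with bounds sharp up to a constant factor, for sums of
Lipschitz functions that each depend on a limited number of coordinates.
Those results assume locality instead of holomorphy, and we do not recover
them. They yield quasi-polynomial deterministic algorithms, which become
polynomial for interactions of bounded degree~\cite{PR}.

The Markov chain behind Theorem~\ref{algo} is a version of the complex heat
bath proposed by Salcedo~\cite{Salcedo}, who tested it numerically and
noted that the usual convergence theorems do not apply. Our contribution is
the proof of its correctness and speed up to the threshold. Representations
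of complex weights by positive measures on a complex space were studied
earlier, for example by Weingarten~\cite{Weingarten}, and chains with
complex transition weights were used to prove non-vanishing
in~\cite{LWYY}. Our positivity argument is in the spirit of Rugh's complex
cones~\cite{Rugh}, and our convergence argument uses the idea of the
Earle--Hamilton theorem~\cite{EH}.

Section~\ref{ss:one} proves two lemmas about a single variable, from which
Theorem~\ref{main} is deduced in Section~\ref{ss:main}.
Theorems~\ref{algo} and~\ref{sharp} are proved in Sections~\ref{ss:algo}
and~\ref{ss:sharp}. Section~\ref{ss:cum} treats cumulants. It ends with a
Berry--Esseen theorem for the logarithm of a real polynomial with the
half-plane property, evaluated at i.i.d.\ weights from a compact subset of
$(0,\infty)$.

\section{Results}

We will integrate out the variables one at a time, replacing $f$ by
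$\log\E e^{f(Z_1,\,\cdot\,)}$. For real $f$, this does not increase the
differences in the other variables, because the derivative of the operation
is an average. The main point is that~\eqref{adm} keeps this true for
holomorphic~$f$, so that no loss accumulates over the $n$ steps.

\subsection{One variable}\label{ss:one}

Let $W$ be a bounded complex random variable with $\Diam\Im W<\pi$. Choose
a real $c$ with $\abs{\Im W-c}<\pi/2$ on the support of $W$, and put
\[
   L(W)=ic+\Log\E e^{W-ic},
\]
where $\Log$ is the principal logarithm. The expectation has positive real
part, and $L(W)$ does not depend on the choice of~$c$. The same $c$ serves
for all variables uniformly close to~$W$, so $L$ preserves continuous or
holomorphic dependence on parameters.

\begin{lemma}\label{loglemma}
If $\Diam W\le d$ and $\Diam\Im W\le\theta<\pi$, then
\begin{gather}
  \abs{\E e^W}\ge\cos(\theta/2)\E\abs{e^W}\ge\cos(\theta/2)\,e^{\E\Re W},
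    \label{lower}\\
  \abs{L(W)-\E W}\le H(\theta)\,d^2. \label{upper}
\end{gather}
\end{lemma}

\begin{proof}
After a translation, $\abs{\Im W}\le\theta/2$. The standard
bound~\eqref{lower} follows by taking real parts and using Jensen's
inequality.

For~\eqref{upper}, let $\varLambda(s)=L(sW)$ for $0\le s\le1$. Since
$\varLambda(0)=0$ and $\varLambda'(0)=\E W$, it suffices to show that
\begin{equation}\label{second}
   \abs{\varLambda''(s)}\le\tfrac14d^2\sec^2(s\theta/2).
\end{equation}
For $s=0$ this is the pseudovariance bound of~\cite[Lemma~2.2(h)]{IM2}.

Fix $s$ and put $w=e^{sW}$, $M=\E w$ and $\mu=\E(wW)/M$. Then $\Re M>0$ and
$M\varLambda''(s)=\E\, w(W-\mu)^2$. Choose $\omega$ with $\abs\omega=1$ and
$\omega^2M\varLambda''(s)\ge0$. Choose the real part of $b\in\Complexes$ so
that $\abs{\Re(\omega W-b)}\le d/2$ almost surely, and its imaginary part
so that $\omega\mu-b$ is real. Then
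\[
  \Re\E\, w(\omega W-b)^2=\abs{M\varLambda''(s)}+(\omega\mu-b)^2\,\Re M
   \ge\abs{M\varLambda''(s)}.
\]
On the other hand, for real $x,y$, maximising over $y$ gives
\[
  \Re\bigl(w(x+iy)^2\bigr)=(x^2-y^2)\Re w-2xy\,\Im w
   \le\frac{x^2\abs w^2}{\Re w}\le x^2\sec^2(s\theta/2)\,\Re w .
\]
Hence $\abs{M\varLambda''(s)}\le\frac14d^2\sec^2(s\theta/2)\,\Re M$, which
implies~\eqref{second}.
\end{proof}

The next lemma is the source of the threshold. As in Hoeffding's bound, the
extremal distributions are supported on two points.

\begin{lemma}\label{positive}
Let $Y$ have compact support $K$ in an open set $U\subseteq\Complexes^N$.
Let $h:K\to\Complexes$ be continuous with $\Diam\Im h(Y)\le\theta$, where
$\theta<\pi$ and $\cos(\theta/2)\ge\rho(K,U)$. Then, for every holomorphic
$g:U\to\Complexes$,
\[
   \avg g_h=\frac{\E\, g(Y)e^{h(Y)}}{\E e^{h(Y)}}\in\Conv g(U).
\]
\end{lemma}

\begin{proof}
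A closed convex set is an intersection of closed half-planes, and
$g\mapsto\avg g_h$ is linear and fixes constants. So it is enough to prove
that $\Re\avg g_h\ge0$ when $\Re g>0$ on~$U$.

Put $\beta=\theta/2$. The case $\beta=0$ is trivial, so assume $\beta>0$.
Adding a constant to $h$, we can assume that $\abs{\Im h}\le\beta$. Then
$e^h=e^{i\beta}p_++e^{-i\beta}p_-$ for continuous functions $p_\pm\ge0$.
Let $a=\E p_+(Y)$ and $b=\E p_-(Y)$. If $ab=0$, then $\avg g_h$ is an
ordinary weighted average and we are done. Otherwise, let $Y_+,Y_-$ be
independent, with densities $p_+/a$ and $p_-/b$ relative to the
distribution of~$Y$. Put $u=g(Y_+)$ and $v=g(Y_-)$. Then
\begin{align}
  \abs{\E e^{h(Y)}}^2\,\Re\avg g_h
   &=\Re\E\,(ae^{i\beta}u+be^{-i\beta}v)(ae^{-i\beta}+be^{i\beta})\notag\\
   &=\E\Bigl(a^2\,\Re u+b^2\,\Re v
       +ab\,\Re\bigl(e^{2i\beta}(u+\bar v)\bigr)\Bigr).\label{twopoint}
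\end{align}
We show that the quantity inside the last expectation is never negative.

Fix the values of $Y_\pm$ and write $u+\bar v=Se^{i\phi}$, where $S>0$ and
$\abs\phi<\pi/2$. The function $(g-v)/(g+\bar v)$ maps $U$ into $\Disk$ and
vanishes at~$Y_-$. Therefore
\[
    \abs{u-v}\le\rho(K,U)\,S\le S\cos\beta .
\]
This has two consequences. First,
$S\abs{\sin\phi}=\abs{\Im(u-v)}\le S\cos\beta$, so
$\abs\phi\le\pi/2-\beta$. Thus $\abs{2\beta+\phi}\le\pi/2+\beta<\pi$, and
\[
   \Re\bigl(e^{2i\beta}(u+\bar v)\bigr)=S\cos(2\beta+\phi)\ge-S\sin\beta .
\]
Second, $4\,\Re u\,\Re v=S^2-\abs{u-v}^2\ge S^2\sin^2\beta$, so
\[
   a^2\,\Re u+b^2\,\Re v\ge2ab\sqrt{\Re u\,\Re v}\ge abS\sin\beta .
\]
Together these show that~\eqref{twopoint} is nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{ss:main}

Let $D'=D_2\times\cdots\times D_n$, keeping the indices $2,\ldots,n$ for
its coordinates.

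\begin{lemma}\label{step}
Let $f$ be admissible, and define $f_1(y)=L\bigl(f(Z_1,y)\bigr)$ for
$y\in D'$. Then $f_1$ is holomorphic and
$\varDelta_kf_1\subseteq\Conv\varDelta_kf$ for $2\le k\le n$.
\end{lemma}

\begin{proof}
Since $\theta_1<\pi$, the function $f_1$ is well defined and holomorphic.
Take $y\in D'$ and $a,b\in K_k$. For $0\le s\le1$, define a holomorphic
function on $D_1$ by
\[
    h_s(x)=s\,f(x,y^{k,a})+(1-s)\,f(x,y^{k,b}).
\]
Then $\Diam\Im h_s(Z_1)\le\theta_1$. Differentiating $L(h_s(Z_1))$ with
respect to $s$, we find that
\[
   f_1(y^{k,a})-f_1(y^{k,b})=\int_0^1\avg{h_1-h_0}_{h_s}\,ds .
\]
All values of $h_1-h_0$ on $D_1$ belong to $\varDelta_kf$. By
Lemma~\ref{positive} the integrand lies in $\Conv\varDelta_kf$, and hence
so does the integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{step}, the parameters $d_k,\theta_k$ of $f_1$ are no larger
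than those of~$f$. In particular, $f_1$ is admissible. Starting from
$f_0=f$, we can therefore define admissible functions
\[
   f_k(y)=L\bigl(f_{k-1}(Z_k,y)\bigr),\qquad
   y\in D_{k+1}\times\cdots\times D_n,
\]
for $1\le k\le n$. By independence, $\E e^{f_k(Z_{k+1},\ldots,Z_n)}$ does
not depend on~$k$. The last function $f_n$ is a constant, so
$\E e^{f(Z)}=e^{f_n}\ne0$. If the construction is applied to $sf$, the
final constant is continuous in $s\in[0,1]$ and vanishes at $s=0$. Hence
$f_n=\log\E e^{f(Z)}$.

For every $y$, Lemma~\ref{loglemma} gives
\begin{gather*}
  \Abs{f_k(y)-\E f_{k-1}(Z_k,y)}\le H(\theta_k)\,d_k^2,\\
  \Re f_k(y)\ge\E\Re f_{k-1}(Z_k,y)+\log\cos(\theta_k/2).
\end{gather*}
Put $y=(Z_{k+1},\ldots,Z_n)$, take expectations and sum over~$k$. This
proves (a) and~(b).

For (c), define $g_1(y)=\avg{g(\cdot,y)}_{f(\cdot,y)}$ for $y\in D'$, where
the average is over $Z_1$ only. This function is holomorphic and satisfies
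$\avg{g_1}_{f_1}=\avg g_f$. By Lemma~\ref{positive},
$g_1(D')\subseteq\Conv g(D)$. Induction on $n$ completes the proof.
\end{proof}

\subsection{Below the threshold: a Markov chain}\label{ss:algo}

Assume the hypotheses of Theorem~\ref{algo}. Applying an automorphism of
$\Disk$ in each coordinate does not change $\rho_k$, $d_k$ or $\theta_k$,
so we can assume that $0\in K_k$. Then $\abs x\le\rho$ for all $x\in K_k$.
Uniformly for $\abs a,\abs b\le\rho$,
\[
   \rho(\{a,b\},r\Disk)=\frac{r\abs{a-b}}{\abs{r^2-\bar ab}}
   \longrightarrow\rho(\{a,b\},\Disk)\qquad\text{as }r\to1 .
\]
Since $\rho<\cos(\theta/2)$, there is $r\in(\rho,1)$, depending only on
$\rho$ and $\theta$, such that $\rho(K_k,r\Disk)\le\cos(\theta/2)$ for
all~$k$.

Fix $s\in[0,1]$. For holomorphic $g$ on $D=\Disk^n$, define
\[
  T_kg(z)=\sum_{x\in K_k}p_x\,g(z^{k,x}),\qquad\text{where }
  p_x=\frac{P(Z_k=x)\,e^{sf(z^{k,x})}}{\E e^{sf(z^{k,Z_k})}} .
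\]
By~\eqref{lower}, $T_kg$ is holomorphic and
$\sum_x\abs{p_x}\le\sec(\theta/2)$. Integrating over $Z_k$ first shows that
\begin{equation}\label{invariant}
    \avg{T_kg}_{sf}=\avg g_{sf}.
\end{equation}

The weights $p_x$ are complex, but they can be exchanged for a probability
density on the circle $\abs\zeta=r$. Put
\[
   Q(\zeta)=\Re\sum_{x\in K_k}p_x\frac{\zeta+x}{\zeta-x}
     =1+2\,\Re\sum_{j\ge1}\zeta^{-j}\sum_{x\in K_k}p_xx^j .
\]
The function $x\mapsto(\zeta+x)/(\zeta-x)$ has positive real part on
$r\Disk$, so $Q\ge0$ by Lemma~\ref{positive}. The series shows that the
mean of $\zeta^jQ(\zeta)$ over the circle is $\sum_xp_xx^j$ for every
$j\ge0$. Thus $Q$ is a probability density relative to the uniform measure
on the circle, and a random point $\zeta$ with this density satisfies
\begin{equation}\label{update}
    \E g(z^{k,\zeta})=T_kg(z)\qquad\text{for all holomorphic }g .
\end{equation}
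Since $Q\le\sec(\theta/2)(r+\rho)/(r-\rho)$, rejection sampling produces
$\zeta$ in $O(q)$ expected operations. A \emph{sweep} consists of replacing
$z$ by $z^{k,\zeta}$ in this manner for $k=1,\ldots,n$ in turn. The rate of
convergence does not depend on~$n$.

\begin{lemma}\label{mixing}
Let $W$ be the result of $m$ sweeps starting from the origin. If $g$ is
holomorphic and $\abs g\le M$ on $D$, then
$\abs{\E g(W)-\avg g_{sf}}\le2r^mM$.
\end{lemma}

\begin{proof}
Let $T=T_1T_2\cdots T_n$. By~\eqref{update}, $Tg(z)$ is the expected value
of $g$ after one sweep from $z$, and $\E g(W)=T^mg(0)$. After a sweep every
coordinate has modulus $r$, so $Tg(D)\subseteq\Conv g(r\overline D)$.

If $\psi:D\to\Disk$ is holomorphic with $\psi(0)=a$, the Schwarz--Pick
lemma on each complex line through the origin gives
\[
   \psi(r\overline D)\subseteq\{w:\abs{w-a}\le r\abs{1-\bar aw}\}.
\]
This set is a disk of radius $r(1-\abs a^2)/(1-r^2\abs a^2)\le r$. After
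rescaling, we see that each application of $T$ multiplies the radius of the
smallest closed disk containing the values of a function by at most~$r$.
So $T^mg(D)$ lies in a closed disk of radius $r^mM$. This disk contains
$T^mg(0)$. By Theorem~\ref{main}(c) and~\eqref{invariant}, it also contains
$\avg{T^mg}_{sf}=\avg g_{sf}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{algo}]
Write $f=f(0)+\sum_ku_k$, where
\[
  u_k(z)=f(z_1,\ldots,z_k,0,\ldots,0)-f(z_1,\ldots,z_{k-1},0,\ldots,0).
\]
If $z_k\in K_k$, then $\abs{u_k(z)}\le d_k$. Hence $g_s=\sum_kT_ku_k$ is
bounded on $D$ by $M=B\sec(\theta/2)$. It can be evaluated in $O(qn)$
operations. By~\eqref{invariant},
\[
   \log\E e^{f(Z)}=\int_0^1\avg f_{sf}\,ds
     =f(0)+\int_0^1\avg{g_s}_{sf}\,ds .
\]
Take $m=O(\log(B/\eps))$ with $2r^mM\le\eps/2$. In one trial, choose $s$
uniformly in $[0,1]$, perform $m$ sweeps, and record $g_s(W)$. By
Lemma~\ref{mixing}, the mean of the record is within $\eps/2$ of the last
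integral. By Chebyshev's inequality, the average of
$\lceil16M^2/\eps^2\rceil$ independent records is within $\eps/2$ of that
mean with probability at least~$\frac34$. Each trial takes $O(qnm)$
expected operations.
\end{proof}

\subsection{Above the threshold: zeros and hardness}\label{ss:sharp}

Assume the hypotheses of Theorem~\ref{sharp}. We first show that the
conclusion of Lemma~\ref{positive} fails, and then amplify the failure by
taking products.

Choose $\beta$ with $\arccos\rho<\beta<\frac12\min\{\theta,\pi\}$, and put
$h(z)=i\beta z/t$. The function $g(z)=(1+iz)/(1-iz)$ has positive real part
on~$\Disk$. Also $g(\pm t)=e^{\pm i\phi}$, where
$\phi=2\arctan t=\arcsin\rho$. Since $\pi/2<\beta+\phi<\pi$,
\[
    \avg g_h=\frac{\cos(\beta+\phi)}{\cos\beta}<0 .
\]
Let $u=e^{-\tau g}$ and $\lambda=\avg u_h=1-\tau\avg g_h+O(\tau^2)$. Fixing
a small enough $\tau>0$, we have
\begin{equation}\label{amplify}
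    \abs u<1\text{ on }\Disk,\qquad\text{but}\qquad\abs\lambda>1 .
\end{equation}

\begin{lemma}\label{gadget}
Let $\eta>0$ and $\chi:\{-t,t\}^l\to\Complexes$. There are $m\ge1$ and a
polynomial $\varphi$ in $l+m$ variables, with $\abs\varphi\le\eta$ on
$\Disk^{l+m}$, such that for all $y\in\{-t,t\}^l$,
\[
  \E\exp\Bigl(\varphi(y,Z_1,\ldots,Z_m)+\sum_{j=1}^mh(Z_j)\Bigr)
     =(\cos\beta)^m\,\chi(y).
\]
\end{lemma}

\begin{proof}
Extend $\chi$ to a multiaffine polynomial. By~\eqref{amplify}, for large
$m$ the function
\[
   \varphi_0(y,z)=\Log\Bigl(1+(\chi(y)-1)\,\lambda^{-m}\prod_{j=1}^mu(z_j)\Bigr)
\]
is holomorphic and bounded by $\eta/2$ on $\Disk^{l+m}$. It satisfies the
required identity, because $\E e^{h(Z_j)}=\cos\beta$ and
$\E\, u(Z_j)e^{h(Z_j)}=\lambda\cos\beta$.

The Fej\'er means of the Taylor series of $\varphi_0$, taken in each
variable, are polynomials that are bounded by $\eta/2$ on $\Disk^{l+m}$ and
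converge pointwise to~$\varphi_0$. To each of them add the multiaffine
polynomial that restores the values of $\varphi_0$ on $\{-t,t\}^{l+m}$.
These corrections tend to $0$ uniformly on $\Disk^{l+m}$, so eventually the
sum is bounded by~$\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Put $\eta=(\theta-2\beta)/6$. The list consists of $h$ together with one
polynomial from Lemma~\ref{gadget} for each function
$\chi:\{-t,t\}^l\to\{-1,0,1\}$ with $l\le3$.

Let $\chi_1,\ldots,\chi_p$ be such functions, each applied to some of the
variables $y_1,\ldots,y_\nu$, with no variable used more than three times.
For each $\chi_e$, introduce $m_e$ new variables and form the exponent in
Lemma~\ref{gadget}. Let $f$ be the sum of these exponents. We have
$d_k\le6\eta$ for the variables $y_j$, and $d_k\le2\beta+2\eta$ for the new
variables. So $f\in\mathcal F$, and
\begin{equation}\label{simulate}
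   \E e^{f(Z)}=2^{-\nu}(\cos\beta)^{m_1+\cdots+m_p}
     \sum_{y\in\{-t,t\}^\nu}\ \prod_{e=1}^p\chi_e(y).
\end{equation}
Taking $p=1$ and $\chi_1=0$ proves~(a).

For (b), let $F$ be a Boolean formula in $N$ variables with $A$ satisfying
assignments, and let $0\le j<2^N$ be an integer. Consider the following
function of $b\in\{0,1\}$ and $x\in\{0,1\}^{N+1}$. If $b=0$, it equals
$F(x_1,\ldots,x_N)\in\{0,1\}$. If $b=1$, it equals $-1$ when $x$ represents
an integer at most $2j$, and $0$ otherwise. Its values add up to
$2A-2j-1\ne0$.

In polynomial time we can construct a circuit for this function, with
fan-in and fan-out at most~2, whose two terminal gates encode the value.
Introduce a variable $y_i$ for each input and each gate, reading $\pm t$ as
a bit. As the factors $\chi_e$, take the indicator that each gate is
evaluated correctly, and the value encoded by the terminal gates. Then the
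sum in~\eqref{simulate} is $2A-2j-1$. An approximation of $\E e^{f(Z)}$
with relative error $\frac12$ determines its sign, and so decides whether
$A>j$. Binary search now finds~$A$, which is a \#P-hard task.
\end{proof}

\subsection{Cumulants}\label{ss:cum}

Recall that $\kappa_j/j!$ is the coefficient of $\lambda^j$ in the Taylor
series of $\log\E e^{\lambda f(Z)}$ at $\lambda=0$.

\begin{thm}\label{cumulants}
Let $f$ be holomorphic on $D$. Suppose that $\rho_k\le\rho$ and $d_k\le d$
for all $k$, where $0<\rho<1$ and $0<d<\infty$. Put
$\varTheta=2\arccos\rho$. Then, for $j\ge2$,
\begin{equation}\label{cumbound}
   \frac{\abs{\kappa_j}}{j!}\le
     H(\varTheta)\Bigl(\frac d\varTheta\Bigr)^{j-2}\sum_{k=1}^nd_k^2 .
\end{equation}
If $d<\varTheta$, then $\log\E e^{f(Z)}=\sum_{j\ge1}\kappa_j/j!$.
\end{thm}

\begin{proof}
The function $\lambda f$ is admissible for all complex $\lambda$ with
$\abs\lambda\le\varTheta/d$. By Theorem~\ref{main},
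$\log\E e^{\lambda f(Z)}-\lambda\E f(Z)$ is holomorphic on this disk and is
bounded by $H(\varTheta)\abs\lambda^2\sum_kd_k^2$. Now apply Cauchy's
estimates.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{simplecor}]
By~\eqref{ball} we can take $\rho=\frac45$ and $d=2\alpha$. Then
$\varTheta>1.287$ and $\varTheta^2H(\varTheta)=\log\frac54<0.224$.
Summing~\eqref{cumbound} over $j>m$ bounds the error by
\[
   \frac{0.224}{1-1/1.287}\,n\,(1.555\,\alpha)^{m+1}
   \le n\,(1.6\,\alpha)^{m+1}.\qedhere
\]
\end{proof}

The variables need not have a complex structure to begin with.

\begin{cor}\label{general}
Let $X_1,\ldots,X_n$ be independent, with values in arbitrary measurable
spaces. Let $f=\sum_{V\subseteq\{1,\ldots,n\}}f_V$, where $f_V$ is bounded,
measurable and depends only on the coordinates in~$V$. Let $R>1$ and $d>0$,
and suppose that
\begin{equation}\label{noise}
   \biggl|\,\sum_{V\ni k}f_V(x)\prod_{j\in V\setminus\{k\}}\zeta_j\biggr|
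     \le\frac d2
\end{equation}
for all $k$, all $x$, and all complex $\zeta_j$ with $\abs{\zeta_j}\le R$.
Then the conclusions of Theorem~\ref{cumulants} hold for $f(X)$, with
$d_k=d$ and $\rho=2R/(1+R^2)$. If $d\le\varTheta$, then $\E e^{f(X)}\ne0$
and $\abs{\log\E e^{f(X)}-\E f(X)}\le n\log\sec(d/2)$.
\end{cor}

\begin{proof}
First suppose that each $X_k$ takes values in a finite set $\varOmega_k$.
Let $Z_k$ be the standard basis vector of $\Complexes^{\varOmega_k}$
indexed by $X_k$, and let $D_k$ be the open $\ell_1$-ball of radius~$R$.
Then $f(X)=F(Z)$, where
\[
    F(z)=\sum_V\sum_{x_V}f_V(x_V)\prod_{j\in V}z_{j,x_j}.
\]
This is affine in each $z_j$, and each point of $D_j$ is a convex
combination of basis vectors multiplied by scalars of modulus at most~$R$.
So, when $z_k$ is a basis vector, \eqref{noise} bounds the sum of the terms
with $V\ni k$ by $d/2$. Hence $d_k\le d$ for $F$, and the result follows
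from~\eqref{ball} and Theorems~\ref{main} and~\ref{cumulants}.

In general, replace each $f_V$ by its conditional expectation given finite
partitions of the $n$ spaces. By independence this still depends only on
the coordinates in $V$, and averaging preserves~\eqref{noise}. Along a
suitable sequence of partitions the conditional expectations converge
boundedly and almost surely. The functions
$\lambda\mapsto\E e^{\lambda f(X)}$ then converge locally uniformly, and
their logarithms are uniformly bounded for $\abs\lambda\le\varTheta/d$. All
the conclusions therefore pass to the limit.
\end{proof}

To compare with~\cite[Thm.~1.2]{Isaev}, let $f=\sum_Vf_V$ be the Hoeffding
decomposition and put $S_l=\max_k\sum_{V\ni k,\,\abs V=l}\sup\abs{f_V}$.
The assumption there is that
\[
   \sum_{l\ge t}e^{3\alpha l/2}\,2^t\binom{l-1}{t-1}S_l\le\alpha\le\tfrac1{100}
   \qquad\text{for }1\le t\le m,
\]
and the error after $m$ cumulants is about $n(100\alpha)^{m+1}$. The case
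$t=1$ implies~\eqref{noise} with $R=e^{3\alpha/2}$ and
$d=\alpha<\varTheta=2\arctan\sinh(3\alpha/2)$. So for every function
covered by that theorem, the full cumulant series converges to
$\log\E e^{f(X)}$. If the assumption holds for all $t$, then
$\sum_l2^{l-1}S_l\le\alpha$, and $R=2$, $d=2\alpha$ give the error
$n(1.6\alpha)^{m+1}$. If it holds only for $t\le m$, our corollary does not
recover the error term of~\cite{Isaev}.

The main gain is that~\eqref{noise} allows cancellation between the~$f_V$.
For example, let $X$ be uniform on $\{-1,1\}^n$ and
$f=\gamma n^{-3/2}\sum_{j<k<l}\pm x_jx_kx_l$, with random signs. Each
partial derivative of the sum is a quadratic form, and with high
probability all their matrices have norm $O(\sqrt n\,)$. Then
\eqref{noise} holds with $R=2$ and $d=O(\abs\gamma)$, whereas $S_3$ has
order $\abs\gamma\sqrt n$.

We finish with an application to real random variables. A polynomial has
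the \emph{half-plane property} if it does not vanish when all its variables
have positive real part~\cite{COSW}. One example is the spanning-tree
polynomial of a connected graph, for which the numbers $\ell_k$ below are
the effective resistances of the edges. Another is
$\det(A_0+\sum_kz_kA_k)$, where the $A_k$ are positive semidefinite with
positive definite sum.

\begin{cor}\label{hpp}
Let $p$ be a nonconstant real polynomial with the half-plane property and
$p(1,\ldots,1)>0$. Let $\ell_k$ be the value of
$\partial\log p/\partial z_k$ at $(1,\ldots,1)$, and let
$\ell=\max_k\ell_k$. Let $X_1,\ldots,X_n$ be i.i.d.\ and nonconstant, with
compact support in $(0,\infty)$. Put $Y=\log p(X)$ and $\sigma^2=\Var Y$.
Then $C^{-1}\sum_k\ell_k^2\le\sigma^2\le C\sum_k\ell_k^2$, the cumulants of
$Y$ satisfy $\abs{\kappa_j}\le j!\,(C\ell)^{j-2}\sigma^2$ for $j\ge3$, and
\[
   \sup_x\,\Abs{P(Y-\E Y\le\sigma x)-\varPhi(x)}\le C\ell/\sigma .
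\]
Here $\varPhi$ is the standard normal distribution function, and $C$
depends only on the distribution of~$X_1$.
\end{cor}

\begin{proof}
The function $f=\log p$ is holomorphic on the product of right half-planes.
With the other variables fixed there, $\partial f/\partial z_k$ is a sum of
terms $1/(z_k-w)$ with $\Re w\le0$, so its real part is nonnegative.

Choose $r<1$ so that the disk $U=\{z:\abs{z-1}<r\abs{z+1}\}$ contains the
support of~$X_1$, and put $A=(1+r)/(1-r)$. Use the coordinates
$(z_j-1)/(z_j+1)$, and apply the Herglotz representation on each complex
line through the origin. As $\ell_k$ is real, this gives
\[
   A^{-1}\ell_k\le\Re\frac{\partial f}{\partial z_k}
    \le\biggl|\frac{\partial f}{\partial z_k}\biggr|\le A\ell_k
   \qquad\text{on }U^n .
\]
In particular $\ell>0$, since $p$ is not constant. With $D_k=U$ we have
$d_k\le A\ell_k\Diam X_1$, and $\rho_k\in(0,1)$ depends only on the
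distribution of~$X_1$.

The function $x\mapsto\E f(X^{k,x})$ has derivative at least $\ell_k/A$ on
the real points of $U$. The variables $\E(Y\mid X_k)-\E Y$ are the
projections of $Y$ onto mutually orthogonal subspaces, so
\[
   \sigma^2\ge\sum_k\Var\E(Y\mid X_k)\ge A^{-2}\Var(X_1)\sum_k\ell_k^2 .
\]
The bounds on the variance and the cumulants now follow
from~\eqref{cumbound}. Finally, if a real random variable has mean~0,
variance~1 and $\abs{\kappa_j}\le j!\,\delta^{j-2}$ for all $j\ge3$, then
its distribution function is within an absolute constant times $\delta$
of~$\varPhi$; see \cite[Cor.~2.1]{SS} or~\cite{DJS}. Apply this to
$(Y-\E Y)/\sigma$.
\end{proof}

\subsection{Conclusions}

Several questions remain. Theorem~\ref{main} can be applied to a Gaussian
vector with independent components truncated to a box, which is the central
situation in~\cite{IM2}, and~\eqref{stable} allows the exponent to be
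simplified there. It says nothing about the part of an enumeration integral
outside the box. For that, one would like a version in which~\eqref{adm}
may fail on a set of small probability.

The degrees of the polynomials constructed in Section~\ref{ss:sharp} grow
as $\theta$ approaches $2\arccos\rho$. Narrower classes, such as quadratic
polynomials, may have larger thresholds.

Finally, Lemma~\ref{step} relies on independence. We do not know the
corresponding statement for functions of a random permutation.

\end{document}
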